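# Infinitely Divisible Noise for Many Queries: A Tight Polynomial Separation in the High $\varepsilon$ Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison and Manurangsi showed that, for one query of given sensitivity, requiring differentially private noise to be infinitely divisible costs only a constant factor in mean squared error (MSE). They also proposed calibrating noise to a query's *difference set* instead of its sensitivity. We ask whether divisibility is still nearly free for arbitrary difference sets, and show that it is not. For $d$ queries under pure differential privacy, the worst-case overhead in the largest per-query MSE is $\Theta(d/\log d)$.

For the upper bound, we convert any noise into an infinitely divisible one with no loss in privacy and $O(d/\log d)$ times the covariance. For the lower bound, we give $d$ counting queries and an $\varepsilon=\Theta(d)$ for which a curator achieves per-query MSE $O(\log d/d)$, while every infinitely divisible noise has MSE $\Omega(1)$ on some query. A second family separates the total MSE by a factor $\Omega(\sqrt{d/\log d})$. Both lower bounds extend to arbitrary independent noise shares among $n\ge 4d\log(5d)$ parties, provided that privacy must survive the dropout of half of them.

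## 1 Introduction

Differential privacy (DP) limits how much one record can influence the output of an algorithm. We work with its pure form.

**Definition 1** ([DMNS06]). A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]$ for all neighboring datasets $x,x'$ and all measurable $E$.

We consider mechanisms that release $q(x)+Z$, where $q$ takes values in $\mathbb R^d$ and the noise $Z$ is independent of the data. Their privacy depends on $q$ only through its *difference set*
$$S=\{q(x)-q(x') : x,x'\text{ neighbors}\}.$$
We measure error by $\operatorname{MaxMSE}(Z)=\max_i\mathbb E Z_i^2$ or by $\operatorname{MSE}(Z)=\sum_i\mathbb E Z_i^2$.

Without a trusted curator, the parties can each generate part of $Z$ and add the parts by secure aggregation. This works with i.i.d. parts for every number of parties exactly when $Z$ is *infinitely divisible*.

For $d=1$ and $S$ an interval of reals or integers, Harrison and Manurangsi [HM25] proved that this restriction does not change the order of the optimal error. In an appendix, they observe that when $\varepsilon$ is large, adapting the noise to a sparser $S$ can reduce the error considerably. A curator can adapt to $S$ too, which suggests the following question.

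> *Can infinitely divisible noise exploit a difference set as well as unrestricted noise can?*

Define the *price of divisibility* in dimension $d$ as the infimum of the factors $F$ with the following property: for all $S\subseteq\mathbb R^d$ and $\varepsilon>0$, every $\varepsilon$-DP noise can be replaced by an infinitely divisible $\varepsilon$-DP noise with at most $F$ times the error. We determine this price for MaxMSE and show that it is polynomial for MSE.

### 1.1 Related work

Distributed noise generation goes back to [DKMMN06], and infinitely divisible noise is now standard in shuffle and secure aggregation protocols [BBGN20, AKL21]. For a scalar query of given sensitivity, the optimal unrestricted noise is the staircase [GV14], or the discrete Laplace for a single count [GRS12]. Pagh and Stausholm [PS22] found continuous infinitely divisible noise whose error decays exponentially in $\varepsilon$, and [HM25] attained the staircase's rate. Pathegama et al. [PACZ26] match the curator's cost for sums using *correlated* local noise, which lies outside our model.

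These works give positive results. We know of no earlier polynomial separation between infinitely divisible and unrestricted noise.

Our lower bounds rest on an inequality of Regev and Stephens-Davidowitz [RS17] for Gaussians on lattices. We apply it through Price's observation [Pri17] that symmetric compound Poisson laws are limits of images of lattice Gaussians, which he used to study heat kernels on finite abelian groups. Our counting step is a variant of the packing argument of Hardt and Talwar [HT10]. The curator's noise is built by a Lipschitz extension of the log-density, an idea used in [BCSZ18].

### 1.2 Our contributions

| Setting | Error | Overhead of divisibility | Reference |
|---|---|---|---|
| $d=1$, $S$ an interval | MSE | $O(1)$ | [HM25] |
| **$d=1$, every $S$ and $\varepsilon$** | MSE | less than $12$ | Theorem 6 |
| **Every $d$, $S$ and $\varepsilon$** | Covariance | $O(d/\log d)$ | Theorem 6 |
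| **Some $d$ counting queries** | MaxMSE | $\Omega(d/\log d)$ | Theorem 12 |
| **Some $d$ counting queries** | MSE | $\Omega(\sqrt{d/\log d})$ | Theorem 14 |

*Table 1: Error of infinitely divisible noise relative to unrestricted noise at the same $\varepsilon$. New results are in bold.*

In Section 3 we show that a Gaussian plus a Poisson number of copies of $Z$ hides every shift at least as well as $Z$ does. The conversion also has a version with integer shares. Applied to the staircase, it recovers the order-optimality of [HM25].

In Section 4 we show that distributed noise obeys a correlation inequality that a curator's noise need not obey. In Section 5 we derive the two separations from it.

The separations belong to the high $\varepsilon$ regime: in both, $\varepsilon=\Theta(d)$ is within $O(\log d)$ of $\log|S|$. They concern mechanisms whose answer is $q(x)+Z$, and do not restrict general multi-party protocols.

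## 2 Preliminaries

Logarithms are natural, and all implicit constants are absolute.

**Distributions.** A law $\mathcal D$ is infinitely divisible if, for every $n$, it is the law of a sum of $n$ i.i.d. samples from some law $\mathcal D_{/n}$. We use the following distributions.

- The compound Poisson law $\operatorname{CP}(\lambda,Z)$ is the sum of a $\operatorname{Poisson}(\lambda)$ number of independent copies of $Z$. Its shares are $\operatorname{CP}(\lambda/n,Z)$, and its covariance is $\lambda\,\mathbb E ZZ^\top$.
- The Skellam law $\operatorname{Sk}(a)$ is the difference of two independent $\operatorname{Poisson}(a/2)$ variables. Its shares are $\operatorname{Sk}(a/n)$, and its variance is $a$.
- The geometric law with mean $\kappa$ has mass $\kappa^k/(1+\kappa)^{k+1}$ at $k\ge0$. Its variance is $\kappa(1+\kappa)$.
- A *lattice Gaussian* is a law on $\mathbb Z^N$ with mass proportional to $e^{-Q(x)}$, where $Q$ is a positive definite quadratic form.

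**Max divergence and differential privacy.** We write $\mathrm D_\infty(Y\|Z)\le\varepsilon$ if $\Pr[Y\in E]\le e^\varepsilon\Pr[Z\in E]$ for all measurable $E$. For a set $S=-S$, the noise $Z$ is *$\varepsilon$-DP for $S$* if $\mathrm D_\infty(Z+v\|Z)\le\varepsilon$ for all $v\in S$. This is Definition 1 for a query with difference set $S$. The property is preserved by negation, by mixtures, and by adding independent noise.

For *counting queries*, records lie in a universe $U\subseteq\{0,1\}^d$ and $q$ is their sum. Neighbors differ by adding or removing a record, so $S=U\cup(-U)$.

**Sharings.** Our lower bounds allow a finite number of parties with different noise distributions.

**Definition 2.** Independent random vectors $\xi_1,\dots,\xi_n$ form an *$\varepsilon$-DP sharing for $S$* if $\sum_{k\in I}\xi_k$ is $\varepsilon$-DP for $S$ whenever $|I|\ge n/2$. The *total noise* is $\xi_1+\dots+\xi_n$.

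**Observation 3.** Let $\mathcal D$ be infinitely divisible and $\varepsilon$-DP for $S$. For every even $n$, a collection of $n$ independent samples from $\mathcal D_{/(n/2)}$ is an $\varepsilon$-DP sharing. Its total noise has twice the covariance of $\mathcal D$.

## 3 From arbitrary noise to infinitely divisible noise

If $Z$ is private, then so is $\operatorname{CP}(\lambda,Z)$ conditioned on containing at least one copy of $Z$. The difficulty is the event that it contains none. We show that, after smoothing, the event that it contains exactly two copies compensates for this.

In this section $\mathbb G$ is $\mathbb R^r$ or $\mathbb Z^r$, and $|\cdot|$ is a norm on $\mathbb R^r$ given by an inner product. Call a positive bounded density $\gamma$ on $\mathbb G$ *flat* if
$$\mathbb E\log\gamma(x-\xi)\ge\log\gamma(x)-\tfrac12\mathbb E|\xi|^2$$
for every $x\in\mathbb G$ and every square-integrable, mean-zero, $\mathbb G$-valued $\xi$. The proof of the next lemma is in Appendix A.1.

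**Lemma 4.** The density of $\mathcal N(0,C)$ is flat for $|x|^2=x^\top C^{-1}x$. The product of the laws $\operatorname{Sk}(a_i)$ is flat for $|x|^2=4\sum_i x_i^2/a_i$.

**Lemma 5.** Let $Z$ be $\mathbb G$-valued with mean zero and $s=\mathbb E|Z|^2<\infty$. Let $G$ have a flat density, let $\lambda\ge3e^{5s/2}$, and let $W$ be the independent sum $G+\operatorname{CP}(\lambda,Z)$. Then for every $v\in\mathbb G$,
$$\mathrm D_\infty(W+v\|W)\le \mathrm D_\infty(Z+v\|Z).$$

*Proof.* Suppose that $\mathrm D_\infty(Z+v\|Z)\le\varepsilon$ with $0<\varepsilon<\infty$. Put $b=e^{-\varepsilon}$ and $\kappa=b/(1-b)$.

Let $\mu$ and $\mu_v$ be the laws of $Z$ and $Z+v$. Then $\rho=(\mu-b\mu_v)/(1-b)$ is a probability measure. Iterating $\mu=(1-b)\rho+b\mu_v$ shows that $Z$ has the law of $Y+Jv$, where $Y\sim\rho$ and $J$ is an independent geometric variable with mean $\kappa$. Hence $\mathbb EY=-\kappa v$ and $s=s_1+s_2$, where
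$$s_1=\mathbb E|Y-\mathbb EY|^2,\qquad s_2=\kappa(1+\kappa)|v|^2 .$$

Let $\gamma$ and $h$ be the densities of $G$ and $W$. Expanding over the Poisson count gives
$$e^{\lambda}\big(h(x)-bh(x-v)\big)=\gamma(x)-b\gamma(x-v)+(1-b)\sum_{k\ge1}\frac{\lambda^k}{k!}\big(\gamma*\rho*\mu^{*(k-1)}\big)(x).$$
We must show that this is nonnegative. Keep only the term $k=2$ of the sum, and write $g=\gamma*\rho*\mu$. It suffices to prove
$$b\gamma(x-v)\le\gamma(x)+(1-b)\frac{\lambda^2}{2}\,g(x).\tag{1}$$

Take $Y'\sim\rho$ and a geometric variable $J'$ with mean $3\kappa$, with all variables independent. Set $V=Y+Y'+(1+J')v$. Then
$$\mathbb EV=(1+\kappa)v=\frac{v}{1-b},\qquad \mathbb E|V-\mathbb EV|^2\le2s_1+9s_2 .$$
Since $\Pr[J=k+1]=b\Pr[J=k]$, we have $g(x)\ge b\,\mathbb E\gamma(x-Y-Y'-(1+J)v)$. Also,
$$\mathrm{KL}(J'\|J)=(1+3\kappa)\log\Big(1+\frac{2}{1+3\kappa}\Big)-\log3\le2-\log 3<1 .$$
Changing measure from $J$ to $J'$ and applying Jensen's inequality therefore gives
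$$\log g(x)\ge\log b-1+\mathbb E\log\gamma(x-V).\tag{2}$$

Let $V'$ equal $V$ with probability $1-b$ and $0$ otherwise. Then $\mathbb EV'=v$, and
$$\mathbb E|V'-v|^2=(1-b)\big(\mathbb E|V-\mathbb EV|^2+s_2\big)\le10(1-b)s.$$
Flatness at the point $x-v$, with $\xi=V'-v$, gives
$$\log\gamma(x-v)\le b\log\gamma(x)+(1-b)\big(\mathbb E\log\gamma(x-V)+5s\big).$$
By (2) and the weighted AM–GM inequality,
$$\gamma(x-v)\le\gamma(x)^b\Big(\frac{e^{1+5s}g(x)}{b}\Big)^{1-b}\le b\gamma(x)+(1-b)\frac{e^{1+5s}g(x)}{b}.$$
Multiplying by $b$ and using $\lambda^2/2\ge e^{1+5s}$ proves (1). ∎

We now balance the two parts of $W$. Let
$$F_d=\frac{5d}{\log(d+1)}+3\sqrt{d+1}.$$
Note that $F_1<12$.

**Theorem 6.** For every noise $Z$ on $\mathbb R^d$ with finite MSE, there is an infinitely divisible noise $W$ such that

1. for all $S$ and $\varepsilon$, if $Z$ is $\varepsilon$-DP for $S$, then so is $W$;
2. $\mathbb E WW^\top=F_d\,\mathbb E ZZ^\top$.

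If $Z$ is integer-valued, there is also such a $W$ with integer-valued shares, with item 2 replaced by $\mathbb EW_i^2\le4F_d\,\mathbb EZ_i^2$ for all $i$.

*Proof.* Multiplying $Z$ by a random sign preserves its privacy and the matrix $\Sigma=\mathbb EZZ^\top$. So assume that $\mathbb EZ=0$.

In the continuous case we work in the range of $\Sigma$. In the integer case we discard the coordinates on which $Z$ vanishes. Either way, the resulting group $\mathbb G$ has dimension $r\le d$ and contains every $v$ with $\mathrm D_\infty(Z+v\|Z)<\infty$.

Let $\sigma^2=5d/\log(d+1)$ and $\lambda=3\sqrt{d+1}$. In the continuous case take $G\sim\mathcal N(0,\sigma^2\Sigma)$. In the integer case take independent coordinates $G_i\sim\operatorname{Sk}(4\sigma^2\Sigma_{ii})$. Then $W=G+\operatorname{CP}(\lambda,Z)$ is infinitely divisible.

*(Privacy)* In the corresponding norm from Lemma 4, $s=r/\sigma^2\le\frac15\log(d+1)$. Thus $\lambda\ge3e^{5s/2}$, and Lemma 5 applies.

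*(Accuracy)* In the continuous case $\mathbb EWW^\top=(\sigma^2+\lambda)\Sigma$. In the integer case $\mathbb EW_i^2=(4\sigma^2+\lambda)\Sigma_{ii}$. ∎

## 4 A correlation inequality for distributed noise

### 4.1 Subgroup-correlated distributions

**Definition 7.** A law $P$ on $\mathbb Z^d$ with $P(0)>0$ is *subgroup-correlated* if, for all subgroups $H,H'\subseteq\mathbb Z^d$ and all $y\in\mathbb Z^d$,
$$P(H+y)\le P(H),\tag{3}$$
$$P(H)\,P(H')\le P(H\cap H')\,P(H+H').\tag{4}$$

In particular $P(H\mid H')\ge P(H)$. Inequality (4) is also preserved by conditioning on a subgroup $L$, as one sees by applying it to $H\cap L$ and $H'\cap L$.

**Lemma 8** ([RS17]). Every lattice Gaussian is subgroup-correlated.

For completeness we recall the short proof in Appendix A.2. The next lemma lets us treat blocks of coordinates as though they were independent.

**Lemma 9.** Let $X\sim P$, where $P$ satisfies (4) and $P(0)>0$. Split the coordinates into blocks, $X=(X^{(1)},\dots,X^{(B)})$, and let $H=H^{(1)}\times\dots\times H^{(B)}$ be a product of subgroups. Then
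$$\log\frac{P(H)}{P(0)}\le\sum_{\ell=1}^B\frac{\Pr[X^{(\ell)}\in H^{(\ell)}\setminus\{0\}]}{\Pr[X^{(\ell)}=0]} .$$

*Proof.* Let $L_\ell$ be the set of elements of $H$ whose first $\ell$ blocks vanish. Apply (4) to $L_{\ell-1}$ and $\{x:x^{(\ell)}=0\}$. Their intersection is $L_\ell$, and their sum lies in $\{x:x^{(\ell)}\in H^{(\ell)}\}$. So
$$\frac{P(L_{\ell-1})}{P(L_\ell)}\le\frac{\Pr[X^{(\ell)}\in H^{(\ell)}]}{\Pr[X^{(\ell)}=0]} .$$
Multiply over $\ell$ and use $\log(1+t)\le t$. ∎

### 4.2 From sharings to subgroup-correlated distributions

The shares in Definition 2 may be real-valued, asymmetric and differently distributed. We handle all three at once by symmetrizing them, repeating each a Poisson number of times, and restricting a smoothed density to $\mathbb Z^d$.

**Lemma 10.** Let $S\subseteq\mathbb Z^d$ and $n\ge4d\log(5d)$. Let $Z$ be the total noise of an $n$-party $\varepsilon$-DP sharing for $S$, and suppose that $\sum_i\operatorname{Var}(Z_i)\le d$. Then there is a subgroup-correlated law $P$ such that $X\sim P$ satisfies
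$$\mathbb EX_i^2\le4\operatorname{Var}(Z_i)+\frac1d\qquad\text{for all }i.$$
Moreover, whenever $T\subseteq S$ lies in a coset of a subgroup $H$,
$$\frac{P(H)}{P(0)}\ge\frac12e^{-\varepsilon}|T|.\tag{5}$$

*Proof.* Let $\xi_k'$ be an independent copy of $\xi_k$, and let $Y$ be the independent sum $\sum_k\operatorname{CP}(2,\xi_k-\xi_k')$. This is a compound Poisson vector whose jump measure $\Pi$ is symmetric. Let $\gamma$ be the density of $\mathcal N(0,I/d)$, and put $f(x)=\mathbb E\gamma(x-Y)$. Define $P(x)\propto f(x)$ for $x\in\mathbb Z^d$.

As a density on $\mathbb R^d$, $f$ has a covariance matrix $C$ with $C_{ii}=4\operatorname{Var}(Z_i)+1/d$. Its characteristic function is $e^{-\psi}$, where
$$\psi(u)=\frac{\|u\|_2^2}{2d}+\int\big(1-\cos\langle u,y\rangle\big)\,\Pi(dy)\le\frac12u^\top Cu .$$

*(Correlation)* We follow [Pri17]. Fix $\alpha>0$, and add $t$ independent integers, each with mass proportional to $(\alpha/t)^{k^2}$ at $k$. As $t\to\infty$, this sum converges in law to $\operatorname{Sk}(2\alpha)$.

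A symmetric compound Poisson vector with finitely many possible jumps is a linear image of independent Skellam variables. Approximating $\Pi$ by finitely supported symmetric measures, we conclude that $Y$ is a limit in law of vectors $AD$, where $A$ is a real matrix and $D$ is a lattice Gaussian.

Suppose first that $Y=AD$, where $D$ has quadratic form $Q$. Then $P$ is the $x$-marginal of the lattice Gaussian with quadratic form $\frac d2\|x-Az\|_2^2+Q(z)$. So (3) and (4) follow from Lemma 8 by taking preimages.

For every $E\subseteq\mathbb Z^d$, the function $y\mapsto\sum_{x\in E}\gamma(x-y)$ is bounded and continuous. Hence both inequalities pass to the limit.

*(Privacy)* Each of the $n$ Poisson counts is zero with probability $e^{-2}$. By Hoeffding's inequality, at least $n/2$ of them are nonzero, except with probability at most $e^{-n/4}$.

Conditioned on any such counts, $Y$ is a sum of at least $n/2$ distinct shares plus independent noise, so it is $\varepsilon$-DP for $S$. Since $\gamma\le(d/2\pi)^{d/2}$, every $v\in S$ satisfies
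$$f(v)\ge e^{-\varepsilon}\Big(f(0)-e^{-n/4}(d/2\pi)^{d/2}\Big).$$
By Fourier inversion and $\operatorname{tr}C\le5d$,
$$f(0)=(2\pi)^{-d}\int e^{-\psi}\ge(2\pi)^{-d/2}(\det C)^{-1/2}\ge(10\pi)^{-d/2}.$$
The subtracted term is thus at most $e^{-n/4}(5d)^{d/2}f(0)\le f(0)/2$. Hence $P(v)\ge\frac12e^{-\varepsilon}P(0)$. Summing over $v\in T$ and applying (3) gives (5).

*(Accuracy)* Apply Poisson summation to $\gamma(\cdot-y)$ and average over $y\sim Y$. This gives
$$\mathbb E\cos\langle u,X\rangle=\frac{\sum_{k\in2\pi\mathbb Z^d}e^{-\psi(k+u)}}{\sum_{k\in2\pi\mathbb Z^d}e^{-\psi(k)}} .$$
The inequality $(1-\cos a)(1-\cos a')\ge0$ implies that $\psi(k+u)+\psi(k-u)\le2\psi(k)+2\psi(u)$. By AM–GM,
$$e^{-\psi(k+u)}+e^{-\psi(k-u)}\ge2e^{-\psi(k)}e^{-\psi(u)}.$$
Summing over $k$ yields $\mathbb E\cos\langle u,X\rangle\ge e^{-\psi(u)}\ge1-\frac12u^\top Cu$. In particular, $\mathbb E[2(1-\cos tX_i)/t^2]\le C_{ii}$ for all $t\neq 0$. Letting $t\to0$ and applying Fatou's lemma gives $\mathbb EX_i^2\le C_{ii}$. ∎

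## 5 Separations for counting queries

### 5.1 The curator's noise

For a law $\mu$ on $\mathbb Z^d$ and a finite set $T$, define the *envelope mass*
$$\operatorname{env}_T(\mu)=\sum_x\max_{v\in T}\mu(x-v)\le|T|.$$
It is small when the translates of $\mu$ overlap. From the definition, it is convex in $\mu$, subadditive under unions of sets, and multiplicative when both $T$ and $\mu$ are products. If $\mu$ is symmetric, then $\operatorname{env}_{-T}(\mu)=\operatorname{env}_T(\mu)$.

A curator can turn any law of small envelope mass into a private one.

**Lemma 11.** Let $S=-S\subseteq\{-1,0,1\}^d$, and let $Y\sim\mu$ take values in $\{-1,0,1\}^d$. Suppose that $\varepsilon\ge d/3$, $K\ge1$, and
$$|S|\le Ke^\varepsilon,\qquad\operatorname{env}_S(\mu)\le\eta\, e^\varepsilon .$$
Then there is an integer-valued noise $Z$ that is $\varepsilon$-DP for $S$ and satisfies $\mathbb EZ_i^2\le\mathbb EY_i^2+O(\eta K^{10}+e^{-d/2})$ for all $i$.

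*Proof.* Let $kS$ be the $k$-fold sumset of $S$, with $0S=\{0\}$. Define
$$\mu_k(x)=e^{-k\varepsilon}\max_{v\in kS}\mu(x-v),$$
and let $m_k$ be the total mass of $\mu_k$. Let $Z$ have mass function proportional to $\sum_{k\ge0}\mu_k$. The bounds below show that this sum has finite mass.

*(Privacy)* For $v\in S$ we have $\mu_k(x-v)\le e^\varepsilon\mu_{k+1}(x)$. Sum over $k$.

*(Accuracy)* For $k\ge1$, the set $kS$ is a union of at most $|S|^{k-1}$ translates of $S$. So $m_k\le\eta K^{k-1}$.

For $k\ge12$ we use $|kS|\le(2k+1)^d$ instead. Since $\log(2k+1)\le0.27k$ in this range and $\varepsilon\ge d/3$, we get $m_k\le e^{-kd/20}$.

The normalizing constant is at least $1$, and $\mu_k$ is supported in $[-k-1,k+1]^d$. Therefore
$$\mathbb EZ_i^2\le\mathbb EY_i^2+\sum_{k\ge1}(k+1)^2m_k\le\mathbb EY_i^2+O(\eta K^{10}+e^{-d/2}).\qquad∎$$

### 5.2 A tight separation for MaxMSE

In our first example, a record consists of $\Theta(d/\log d)$ short blocks, all taken from one code in a small family. The curator blurs one random block, which creates overlap for every code in the family. A distributed noise must instead put weight on the subgroup associated with each code, and a low-variance noise cannot do this for all of them.

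**Theorem 12.** For every sufficiently large $d$, there are $U\subseteq\{0,1\}^d$ and $\varepsilon\in[d/3,d]$ such that the following hold for $S=U\cup(-U)$.

1. Some integer-valued $\varepsilon$-DP noise has MaxMSE $O(\log d/d)$.
2. The total noise $Z$ of every $\varepsilon$-DP sharing among $n\ge4d\log(5d)$ parties has $\max_i\operatorname{Var}(Z_i)\ge1/500$.

*Proof.* Let $w=\lceil64\log d\rceil$ and $B=\lfloor d/w\rfloor$, and fix a prime $p\in[d^2,2d^2]$. For $j\in\mathbb Z_p$, define
$$H_j=\{z\in\mathbb Z^w: z_1+z_2j+\dots+z_wj^{w-1}\equiv0\pmod p\}.$$
This subgroup has index $p$. By pigeonhole, one of its cosets contains a set $C_j\subseteq\{0,1\}^w$ of size exactly $N=\lceil2^w/p\rceil$.

Let $T_j=C_j^B$, padded with zeros to length $d$. Set
$$U=\bigcup_jT_j,\qquad\varepsilon=B\log N-2 .$$
Then $\varepsilon=(\log2-\frac1{32}+o(1))d$, which lies in $[d/3,d]$ for large $d$.

*(Upper bound)* Generate $Y\sim\mu$ by choosing one of the $B$ blocks uniformly, filling it with a uniform element of $\{-1,0,1\}^w$, and setting all other coordinates to zero. Then $\mathbb EY_i^2\le1/B$.

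We have $C_j+\{-1,0,1\}^w\subseteq\{-1,0,1,2\}^w$. By convexity and multiplicativity,
$$\operatorname{env}_{T_j}(\mu)\le N^{B-1}(4/3)^w\le N^B\,p\,(2/3)^w .$$
So Lemma 11 applies with $K=2e^2p$ and $\eta=Kp(2/3)^w$. Since $64\log(3/2)>25$,
$$\eta K^{10}=O\big(d^{24}(2/3)^w\big)=O(1/d).$$
The resulting noise has MaxMSE at most $1/B+O(1/d)=O(\log d/d)$.

*(Lower bound)* Suppose that every variance is below $1/500$, and take $X\sim P$ from Lemma 10. For $d\ge500$ we have $\mathbb EX_i^2\le1/100$. By (4), each block satisfies
$$\Pr[X^{(\ell)}=0]\ge0.99^w\ge1/d .$$

The set $T_j$ lies in a coset of $H_j^B\times\{0\}$, and $e^{-\varepsilon}|T_j|=e^2$. Apply (5) and Lemma 9, treating the padding as one more block, which contributes zero. For every $j$ this gives
$$2-\log2\le d\sum_{\ell=1}^B\Pr\big[X^{(\ell)}\in H_j\setminus\{0\}\big].\tag{6}$$

A vector outside $p\mathbb Z^w$ defines a nonzero polynomial modulo $p$, so it belongs to $H_j$ for at most $w-1$ values of $j$. By Markov's inequality,
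$$\Pr\big[X^{(\ell)}\in p\mathbb Z^w\setminus\{0\}\big]\le\frac{w}{100p^2}\le\frac1p .$$
The average over $j$ of the right side of (6) is therefore at most $dBw/p\le1$. This contradicts $2-\log2>1$. ∎

By Observation 3, every infinitely divisible $\varepsilon$-DP noise for these queries has MaxMSE at least $1/1000$. Together with Theorem 6, this gives our main result.

**Corollary 13.** The price of divisibility for MaxMSE is $\Theta(d/\log d)$. The same holds when all noises and shares are required to be integer-valued.

### 5.3 A separation for the total MSE

Theorem 12 only forces a large error on some query. Our second example forces a large error on average. Here a record is a bit string followed by one of its cyclic shifts.

To see the idea, give every coordinate independent noise equal to $\pm1$ with small probability $\beta$ each, and consider two coordinates matched by a shift. The outcomes $(1,0)$ and $(0,-1)$ differ by $(1,1)$. So the noise overlaps its translate by $(1,1)$ in mass of order $\beta$, and the curator can use this overlap.

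A distributed noise is instead governed, through (5), by the probability of $(1,1)$ itself, which has order $\beta^2$. The proof shows that dependence between coordinates cannot close this gap for all shifts at once.

**Theorem 14.** Let $d=2m$ with $m$ sufficiently large, and let $\varepsilon=m\log2-\log m$. Define
$$U=\{(x,y)\in\{0,1\}^m\times\{0,1\}^m: y\text{ is a cyclic shift of }x\},\qquad S=U\cup(-U).$$

1. Some integer-valued $\varepsilon$-DP noise has MSE $O(\log d)$.
2. The total noise $Z$ of every $\varepsilon$-DP sharing among $n\ge4d\log(5d)$ parties has $\sum_i\operatorname{Var}(Z_i)=\Omega(\sqrt{d\log d})$.

In particular, every infinitely divisible $\varepsilon$-DP noise has MSE $\Omega(\sqrt{d\log d})$.

*Proof.* For $j\in\mathbb Z_m$, let
$$H_j=\{(x,y)\in\mathbb Z^m\times\mathbb Z^m: y_{i+j}=x_i\text{ for all }i\in\mathbb Z_m\},\qquad T_j=H_j\cap\{0,1\}^d .$$
Then $U=\bigcup_jT_j$ and $|T_j|=2^m=me^\varepsilon$. Each $j$ matches the left coordinates to the right coordinates, and each left–right pair occurs in exactly one of these matchings.

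*(Upper bound)* Let $\beta=46\log m/m$. Let $Y\sim\mu$ have independent coordinates, equal to $1$ and $-1$ with probability $\beta$ each and to $0$ otherwise. For large $m$ we have $\beta\le1/4$ and $\varepsilon\ge d/3$.

Let $\nu$ be the law of two coordinates. Then
$$\operatorname{env}_{\{(0,0),(1,1)\}}(\nu)=2-\sum_z\min\{\nu(z),\nu(z-(1,1))\}\le2-2\beta(1-2\beta)\le2-\beta,$$
where we kept only the terms $z=(1,0)$ and $z=(0,1)$.

Hence $\operatorname{env}_{T_j}(\mu)\le2^me^{-\beta m/2}=2^mm^{-23}$. Lemma 11 applies with $K=2m^2$ and $\eta=Km^{-23}$, so that $\eta K^{10}=O(1/m)$. The resulting noise has MSE at most $d\,(2\beta+O(1/m))=O(\log d)$.

*(Lower bound)* We may assume that $\sum_i\operatorname{Var}(Z_i)\le d$. Take $X\sim P$ from Lemma 10. By (5), $P(H_j)/P(0)\ge m/2$ for every $j$. Define
$$c_i=\frac1{\Pr[X_i=0]},\qquad\Phi(x)=\sum_{i=1}^dc_i\mathbf 1[x_i\ne0],\qquad\tau=\mathbb E\Phi(X)=\sum_i(c_i-1).$$
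Note that $\tau>0$, since $P(H_j)>P(0)$. We bound $\tau$ from above and then from below.

**Step 1: $\tau\le6\,\mathbb E\|X\|_2^2$.** We show that $c_i-1\le6\,\mathbb EX_i^2$. If $c_i\le6$, this follows from $c_i-1=c_i\Pr[X_i\ne0]$.

Otherwise, let $k=\lfloor c_i/4+1/2\rfloor\ge2$. By (3), every value of $X_i$ has probability at most $1/c_i$. So $\Pr[|X_i|<k]\le(2k-1)/c_i\le1/2$, and
$$\mathbb EX_i^2\ge k^2/2\ge k\ge c_i/4-1/2\ge c_i/6 .$$

**Step 2: removing rare, dense outcomes.** We will need a second moment bound on $\Phi$, and we obtain it by conditioning on a subgroup.

Choose a random set $R$ of coordinates that contains each $i$ independently with probability $1-e^{-c_i/\tau}$. A fixed vector $x$ vanishes on $R$ with probability $e^{-\Phi(x)/\tau}$. By Jensen's inequality and the bound $\Phi e^{-\Phi/\tau}\le\tau/e$,
$$\mathbb E_R\,\mathbb E_X\Big[\Big(1-\frac{\Phi(X)^2}{2\tau^2}\Big)\mathbf 1[X_R=0]\Big]=\mathbb Ee^{-\Phi/\tau}-\frac{\mathbb E[\Phi^2e^{-\Phi/\tau}]}{2\tau^2}\ge\frac1e-\frac1{2e}.$$
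Fix an $R$ for which the inner expectation is at least $1/(2e)$. Let $X'\sim P'$ be $X$ conditioned on $X_R=0$. Then
$$\Pr[X_R=0]\ge\frac1{2e},\qquad\mathbb E\Phi(X')^2\le2\tau^2 .$$

The law $P'$ satisfies (4), and $P'(H)\ge P(H)$ for every subgroup $H$. Also $P'(0)\le2eP(0)$. Consequently, for all $j$ and all coordinates $i,i'$,
$$\frac{P'(H_j)}{P'(0)}\ge\frac m{4e},\qquad\Pr[X_i'=X_{i'}'=0]\ge\frac1{c_ic_{i'}} .$$

**Step 3: summing over the shifts.** Apply Lemma 9 to $P'$ and $H_j$, with the matched pairs as blocks:
$$\log\frac m{4e}\le\sum_{(i,i')\text{ matched by }j}c_ic_{i'}\Pr[X_i'\ne0,\ X_{i'}'\ne0].$$
Write $\Phi=\Phi_1+\Phi_2$ for the contributions of the left and right halves. Summing over $j$ counts every left–right pair once, so
$$m\log\frac m{4e}\le\mathbb E\big[\Phi_1(X')\Phi_2(X')\big]\le\frac14\mathbb E\Phi(X')^2\le\frac{\tau^2}2 .$$
By Step 1 and Lemma 10,
$$4\sum_i\operatorname{Var}(Z_i)+1\ge\mathbb E\|X\|_2^2\ge\sqrt{\frac m{18}\log\frac m{4e}} .$$
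This proves item 2. The last statement follows from Observation 3. ∎

**Remark 15.** Public randomness does not help in Theorem 14. If a public coin selects the sharing, then pure DP requires privacy for almost every value of the coin. The total MSE is then an average of quantities that each satisfy the lower bound.

## 6 Conclusion

In any fixed dimension, infinitely divisible noise is within a constant factor of unrestricted noise for every difference set and every $\varepsilon$. This extends the conclusion of [HM25]. The constant, however, must grow polynomially with the number of queries. For MaxMSE its order is exactly $d/\log d$, and counting queries already attain the worst case. The loss remains when the shares are real-valued, are not identically distributed, or are designed for one given number $n\ge4d\log(5d)$ of parties.

### 6.1 Open questions

- For the total MSE, Theorems 6 and 14 place the price between $\Omega(\sqrt{d/\log d})$ and $O(d/\log d)$. We have not closed this gap. What is the correct exponent?
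- Our examples have overhead $\Omega(\varepsilon/\log\varepsilon)$, with $\varepsilon$ proportional to $d$. How does the price depend on $\varepsilon$ when $1\ll\varepsilon\ll d$?
- Lemma 10 requires on the order of $d\log d$ parties. How few parties suffice for a polynomial separation?

## A Appendix

### A.1 Deferred proof of Lemma 4

For the Gaussian, flatness holds with equality.

Let $p_k$ be the mass function of $\operatorname{Sk}(a)$. It is symmetric, and it is log-concave because it is a convolution of log-concave sequences. So the ratios $r_k=p_{k+1}/p_k$ are nonincreasing, with $r_0\le1$ and $r_{-1}=1/r_0$.

Differentiating the generating function $\exp(\frac a2(z+z^{-1})-a)$ gives $p_{k-1}-p_{k+1}=\frac{2k}ap_k$. Equivalently, $1/r_{k-1}=r_k+2k/a$. Hence
$$\frac1{r_k}-\frac1{r_{k-1}}=\frac2a+r_{k+1}-r_k\le\frac2a .$$
For $k\ge1$ this gives $r_{k-1}/r_k\le1+2/a$. For $k=0$ it gives $1/r_0\le1+2/a$, and so $r_{-1}/r_0\le(1+2/a)^2$.

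By symmetry, every second difference of $\log p_k$ is therefore at least $-4/a$. Thus $\log p_k+2k^2/a$ extends to a convex function on $\mathbb R$. For a mean-zero integer variable $\xi$, Jensen's inequality yields
$$\mathbb E\log p_{k-\xi}\ge\log p_k-\frac2a\,\mathbb E\xi^2 .$$
Summing over the coordinates proves the lemma. ∎

### A.2 Deferred proof of Lemma 8

The argument is that of [RS17]. Write $\rho(E)=\sum_{x\in E}e^{-Q(x)}$, and fix a subgroup $L$. For an integer vector $z$, let $h(z)$ be the vector indexed by the cosets $c\in L/2L$, with entries
$$h_c(z)=\sum_{k\in c}e^{-Q(k+z)/2}.$$

The map $(k,k')\mapsto(k+k',k-k')$ is a bijection from $L^2$ onto the pairs in $L^2$ that are congruent modulo $2L$. By the parallelogram law,
$$\rho(L+x)\,\rho(L+y)=\langle h(x+y),h(x-y)\rangle .$$
Taking $y=0$ shows that $\|h(z)\|_2^2=\rho(L+z)\rho(L)$. Since $2\langle h,h'\rangle\le\|h\|_2^2+\|h'\|_2^2$, we obtain
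$$2\rho(L+x)\,\rho(L+y)\le\rho(L)\big(\rho(L+x+y)+\rho(L+x-y)\big).\tag{7}$$

To prove (3), let $t=\sup_x\rho(L+x)/\rho(L)$, which is finite. Taking $y=x$ in (7) gives $2t^2\le t+1$. Hence $t\le1$.

To prove (4), take $L=H\cap H'$ and sum (7) over $x\in H/L$ and $y\in H'/L$. Each of $x+y$ and $x-y$ runs exactly once through $(H+H')/L$. Therefore $\rho(H)\rho(H')\le\rho(H\cap H')\rho(H+H')$. ∎
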